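# Completeness Queries Are Indispensable for Learning Small Separating DFAs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm $L^{Sep}$ of Chen *et al.* learns a minimal separating DFA of two regular languages with a number of queries polynomial in the size $n$ of their three-valued automaton. It relies on a completeness check, which its authors drop when a small separator is good enough. We determine what is lost by dropping it. Suppose a separator with $k$ states exists, where $k$ lies roughly between $\log n/\log\log n$ and $n/\log^3 n$. We show that without completeness queries it takes $k^{\Theta(k)}$ queries to find even a separator with $cn$ states, for a constant $c>0$. Enumerating all small DFAs is therefore optimal up to the constant in the exponent, and the best approximation ratio for polynomially many queries has order $n\log\log n/\log n$. With $t$ completeness queries, a minimal separator costs $2^{\Theta(n/(t+1))}$ queries, up to a polynomial factor. For polynomial learners there is a threshold: $n/\log n$ completeness queries suffice for minimality, while $o(n/\log n)$ do not suffice for the ratio $n^{1-\varepsilon}$.

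## 1 Introduction

Assume-guarantee reasoning proves a property $\Phi$ of two components $M_1$ and $M_2$ without composing them. It uses the rule

$$\frac{\mathcal L(M_1)\cap\mathcal L(A)\subseteq\mathcal L(\Phi)\qquad \mathcal L(M_2)\subseteq\mathcal L(A)}{\mathcal L(M_1)\cap\mathcal L(M_2)\subseteq\mathcal L(\Phi)}$$

and pays off when the assumption $A$ is small. The premises say that $A$ accepts all of $L_1=\mathcal L(M_2)$ and none of $L_2=\mathcal L(M_1)\setminus\mathcal L(\Phi)$. Finding a small assumption thus amounts to finding a small separating DFA [9].

Most algorithms for this task ask a teacher for the labels of strings and for counterexamples to proposed separators [8, 9, 13, 14, 15]. The recent algorithm of Laumen *et al.* [13] uses $k^{O(k)}$ such queries over a fixed alphabet, where $k$ is the size of a minimal separator. This is also the cost of trying every DFA in turn.

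The algorithm $L^{Sep}$ of Chen *et al.* [5] needs only polynomially many queries in the size $n$ of the three-valued automaton for $L_1$ and $L_2$. It has one further resource, its *completeness check*, which asks whether a given language is contained in $L_1$ or in $L_2$. The check is expensive. The version of $L^{Sep}$ adapted to verification omits it, on the grounds that an assumption need not be minimal.

In this paper we ask how small a separator can be guaranteed when the completeness check is omitted or rationed. We prove three results, all over the binary alphabet.

- Without completeness queries, finding a separator with at most $cn$ states takes $k^{\Omega(k)}$ queries (Theorem 1). This holds for randomized learners that know $n$ and $k$ and have unlimited time. A separator with $n$ states is easy to learn, so improving on it by more than a constant factor is about as hard as enumeration.
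- With $t$ completeness queries, the cost of a minimal separator is $2^{\Theta(n/(t+1))}$, up to a polynomial factor (Theorem 2).
- A polynomial learner with $o(n/\log n)$ completeness queries cannot come within a factor $n^{1-\varepsilon}$ of the minimum (Theorem 3).

We know of no earlier superpolynomial query lower bound for general learners in this setting. The exponential example in [5] concerns only the algorithm of [9]. The hardness of finding small consistent DFAs [16] concerns time, and it applies equally when completeness queries are available. Angluin's lower bound [2] assumes that there are no membership queries. Balcázar *et al.* [3] trade equivalence queries for membership queries when learning a single language, and our upper bound in Theorem 2 follows their idea. For a single language, however, checking a separator is already an equivalence query, so no completeness queries are needed.

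Kupferman *et al.* [11] give polynomial certificates for lower bounds on DFA size. These are non-interactive for a single language and interactive for separation. We also show that, for separation, certificates consisting of labeled strings can require $k^{\Theta(k)}$ strings.

Section 2 fixes the model, and Section 3 explains our method. Section 4 proves the main lower bound. Section 5 treats a limited number of completeness queries. Section 6 returns to compositional verification, and Section 7 concludes.

## 2 Preliminaries

The alphabet is $\Sigma=\{0,1\}$ unless stated otherwise, $\lambda$ is the empty string, and logarithms are binary. All automata are complete, and $|\mathcal A|$ is the number of states of $\mathcal A$. A *3DFA* is a deterministic automaton whose states are labeled *accept*, *reject* or *don't care*.

**Definition 1.** *A* pair *$P=(L_1,L_2)$ consists of two disjoint regular languages. It labels the strings of $L_1$ accept, those of $L_2$ reject, and all others don't care. Its* size *$|P|$ is the number of states of the minimal 3DFA computing these labels.*

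A DFA *errs* on a string of $L_1$ if it rejects it, and on a string of $L_2$ if it accepts it. A *separator* is a DFA that never errs, and $\mathrm{sep}(P)$ is the least size of a separator. Both languages have DFAs with $|P|$ states, so $\mathrm{sep}(P)\le|P|$.

A learner is given a bound $n\ge|P|$. For any string $w$, any regular language $R$ and $i\in\{1,2\}$, it may pose

- a **membership query**, which returns the label of $w$;
- a **soundness query**, which asks whether $L_i\subseteq R$;
- a **completeness query**, which asks whether $R\subseteq L_i$.

The last two items are the four containment queries of [5]. The validity query of [13, 15], which asks whether a DFA is a separator, amounts to two soundness queries.

A failed containment query returns the least counterexample in length-lexicographic order. Fixing this teacher only strengthens the lower bounds. Learners are deterministic unless stated otherwise, and only queries are counted. A learner has *ratio* $\rho$ if it always outputs a separator with at most $\rho\cdot\mathrm{sep}(P)$ states.

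We use two published results.

**Fact 1 (the candidate generator of [5], based on [17]).** *Let $|P|\le n$. There is a procedure that produces candidate 3DFAs of strictly increasing sizes, all at most $n$. To produce the next candidate, it needs one string mislabeled by the current one. Each candidate comes with a prefix-closed set $S$ of access strings, one per state, and a set $E\ni\lambda$ of at most $n$ strings. For distinct $s,s'\in S$, some $e\in E$ gives $se$ and $s'e$ different labels in $P$. The nonempty strings of $E$ are suffixes of earlier counterexamples. The procedure uses $O(n^2+n\log\mu)$ membership queries, where $\mu$ bounds the counterexample lengths.*

**Fact 2 (Vasilevskii [18], Chow [6]).** *Let $S\ni\lambda$ contain an access string for each state of a 3DFA $\mathcal C$, and let $E\ni\lambda$ distinguish any two of its states. A 3DFA with at most $|\mathcal C|+\Delta$ states that agrees with $\mathcal C$ on $S\Sigma^{\le\Delta+1}E$ is equivalent to $\mathcal C$.*

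Two simple learners avoid completeness queries.

**Proposition 1.** *Without completeness queries, one can*

1. *find a separator with at most $n$ states using $O(n^2)$ queries;*
2. *find a minimal separator, or establish that $\mathrm{sep}(P)>k$, using $k^{O(k)}$ queries, for $k\ge2$.*

*Proof.* For 1, turn the don't care states of each candidate into rejecting states and ask whether the result is a separator. A counterexample is mislabeled by the candidate and has length at most $n^2$, so Fact 1 applies. For 2, test all DFAs with at most $k$ states in order of size. □

## 3 Overview of the Lower Bounds

We look for a pair that has no small separator, although a random small DFA is very unlikely to err on any given string. We then choose one of these DFAs and relabel its errors as don't cares. The new pair has a small separator. A soundness query cannot reveal the change unless its counterexample happens to be one of the relabeled strings.

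**Definition 2.** *A finite family $(\mathcal A_f)$ of DFAs has* error $\eta$ *on $P=(L_1,L_2)$ if every member accepts all of $L_1$, and each string of $L_2$ is accepted by at most an $\eta$ fraction of the members. We put $P_f=(L_1,\,L_2\setminus\mathcal L(\mathcal A_f))$.*

Let $P_f-J$ be the result of removing a set $J$ from both languages of $P_f$. Clearly $\mathcal A_f$ is a separator of $P_f-J$. The next lemma is an adversary argument in the manner of Angluin [1, 2].

**Lemma 1.** *Let $(\mathcal A_f)$ have error $\eta$ on $P$, and let $(q+1)\eta<1$. Suppose every DFA with fewer than $K$ states errs on more than $t$ strings of $P$. Consider a learner limited to $q$ queries, at most $t$ of them completeness queries. Say that it* succeeds *if it outputs a separator with fewer than $K$ states.*

1. *The learner fails on some $P_f-J$ with $J\subseteq L_1\cup L_2$ and $|J|\le t$.*
2. *If $t=0$ and the learner is randomized, then on some $P_f$ it succeeds with probability at most $(q+1)\eta$.*

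*Proof.* The adversary keeps disjoint sets $W,J\subseteq L_1\cup L_2$, both initially empty. The *current pair* is $P-J$.

- A membership query is answered according to the current pair. The string is added to $W$ unless the answer is don't care.
- A soundness query is answered according to the current pair. Any counterexample is added to $W$.
- A completeness query $R\subseteq L_i$ is answered positively if $R\subseteq W\cap L_i$. Otherwise the adversary returns the least $w\in R\setminus(W\cap L_i)$, and adds $w$ to $J$ if $w\in L_i$.

At the end $|J|\le t$. If the output has fewer than $K$ states, it errs on a string outside $J$, and we add this string to $W$. Since $|W|\le q+1$, all but at most a $(q+1)\eta$ fraction of the DFAs $\mathcal A_f$ reject every string of $W\cap L_2$.

Take any such $f$. The strings of $W$ keep their labels in $P_f-J$, and the languages of $P_f-J$ are contained in those of every current pair. Hence every answer is correct for $P_f-J$, and every counterexample is the least one. The learner therefore fails on this pair, which proves 1.

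If $t=0$, then $J$ is empty. For each outcome of the learner's coins, it thus succeeds on at most a $(q+1)\eta$ fraction of the pairs $P_f$. Averaging proves 2. □

There are only $k^{O(k)}$ DFAs with $k$ states, so a positive error cannot be smaller than $k^{-O(k)}$. We must reach this limit while also forcing $\mathrm{sep}(P)=\Omega(|P|)$.

Our small DFAs store $\Theta(k\log k)$ random bits in their transitions and use them in many equality tests. They run tests on twelve streams at once, at a constant-factor cost. A true separator pays the twelfth power of the cost of one exact test. The 3DFA follows only one stream, which is named in a header that a small DFA cannot decode.

## 4 Learning Without Completeness Queries

Fix positive integers $\ell,d,m$ with $d\le m$ and $2\ell\le2^m$. We first work over the 30-letter alphabet

$$\{0,1,\#,!,\mathsf{cmp}\}\cup\{\mathsf{tog}_1,\dots,\mathsf{tog}_{12}\}\cup\{\mathsf{ask}_0,\dots,\mathsf{ask}_{12}\}.$$

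### Programs

An *address* is a string in $\{0,1\}^m$, and addresses are ordered lexicographically. Choose $B=\lfloor 2^m/(2\ell)\rfloor$ disjoint *blocks* of $2\ell$ addresses each. Then $2^m/4\le B\ell\le2^m/2$.

A *command* is either $\mathsf{tog}_i\,a$ for an address $a$, or a *comparison* $\mathsf{cmp}\,x\,y$ with $x,y\in\{0,1\}^d$. The comparison *matches* if $x=y$. A *round* is a sequence of commands followed by $\#$, and a *program* is a sequence of rounds.

Let $1\le i\le12$. The *$i$-residue* of a round is the set of addresses $a$ for which $\mathsf{tog}_i\,a$ occurs in it an odd number of times. The round is *$(i,\beta)$-local* if all its $\mathsf{tog}_i$ commands have addresses in block $\beta$. A program is *$i$-clean* if each of its rounds has empty $i$-residue and is $(i,\beta)$-local for some $\beta$.

*Monitor $i$* holds a block number $\beta$, initially 1, and a subset $V$ of that block, initially empty. It processes each round as follows.

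1. If the round is not $(i,\beta)$-local, the monitor *fails* and stops.
2. If the $i$-residue is nonempty, its least address is added to $V$.
3. If now $|V|=\ell$, the monitor empties $V$ and increments $\beta$. On reaching $\beta=B+1$, it *finishes* and stops.

A program is *$i$-rich* if monitor $i$ finishes on it. Such a program is not $i$-clean. With $\pi$ ranging over programs and $1\le i\le12$, define

$$\begin{aligned}
X_i&=\{\pi\,\mathsf{ask}_i\mid\pi\text{ is $i$-clean}\},&X_0&=\{\pi\,\mathsf{ask}_0\mid\text{all comparisons in $\pi$ match}\},\\
Y_i&=\{\pi\,\mathsf{ask}_i\mid\pi\text{ is $i$-rich}\},&Y_0&=\{\pi\,\mathsf{ask}_0\mid\text{some comparison in $\pi$ does not match}\}.
\end{aligned}$$

The languages $X=\bigcup_{i=0}^{12}X_i$ and $Y=\bigcup_{i=0}^{12}Y_i$ are disjoint. Put $h=12\ell+d$.

**Lemma 2.** *Every separator of $(X,Y)$ has at least $2^h$ states.*

*Proof.* Suppose a separator has fewer states. Starting from $u=v=\lambda$, we extend two programs while maintaining three conditions:

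- $u$ and $v$ reach the same state;
- $u$ is $i$-clean for every $i$, and all its comparisons match;
- no monitor fails on $v$.

No monitor has finished on $v$, since otherwise $u\,\mathsf{ask}_i\in X$ and $v\,\mathsf{ask}_i\in Y$ would reach the same state. Let $(\beta_i,V_i)$ be the state of monitor $i$ after $v$. Choose a set $I_i$ of $\ell$ addresses in block $\beta_i$ that avoids $V_i$.

For $Z=(Z_1,\dots,Z_{12})$ with $Z_i\subseteq I_i$, let $T(Z)$ list the commands $\mathsf{tog}_i\,a$ with $a\in Z_i$ in a fixed order. There are $2^h$ choices of $(Z,x)$ with $x\in\{0,1\}^d$. Hence the strings $u\,T(Z)\,\mathsf{cmp}\,x$ reach the same state for two distinct choices $(Z,x)$ and $(Z',x')$. It follows that the programs

$$u'=u\;T(Z)\;\mathsf{cmp}\,x\,x\;T(Z)\,\#,\qquad v'=v\;T(Z')\;\mathsf{cmp}\,x'\,x\;T(Z)\,\#$$

reach the same state. They also satisfy the other two conditions.

We must have $x=x'$, as otherwise $u'\,\mathsf{ask}_0\in X$ and $v'\,\mathsf{ask}_0\in Y$. So $Z_i\ne Z_i'$ for some $i$. The last round of $v'$ then has the nonempty $i$-residue $Z_i\mathbin{\triangle}Z'_i\subseteq I_i$, and monitor $i$ records a new address.

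The extension can be repeated forever. But each monitor finishes after recording $B\ell$ new addresses, a contradiction. □

### Random Testers

For a function $f:\{0,1\}^m\to\{0,1\}$, the DFA $\mathcal A_f$ keeps twelve parity bits and thirteen alarms, all initially off.

- On $\mathsf{tog}_i\,a$, it adds $f(a)$ to parity $i$ modulo 2.
- On a comparison that does not match, it raises alarm 0.
- On $\#$, it raises alarm $i$ for each $i$ whose parity is 1, and then resets the parities.
- On $\mathsf{ask}_i$, it accepts if and only if alarm $i$ was never raised.

Its behavior on malformed input is irrelevant. This is the usual inner-product test for equality [12]. To store $f$ compactly we use the classical count of subfunctions [4].

**Lemma 3.** *The DFAs $\mathcal A_f$ can be built with $O(2^m/m+2^d)$ states. The family has error $2^{-2^m/4}$ on $(X,Y)$.*

*Proof.* There are constantly many states between commands, and each needs $O(2^d)$ further states to perform a comparison.

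After reading $j$ bits of an address, the DFA remembers only the resulting subfunction of $f$. There are at most $\min\{2^j,2^{2^{m-j}}\}$ of these. The levels $j\le m-\log m+1$ contribute at most $2^{m+2}/m$ states in total, and each later level at most $2^{m/2}$. Evaluating $f$ therefore takes $O(2^m/m)$ states.

At the end of a round, parity $i$ is the sum of $f$ over the $i$-residue. So $\mathcal A_f$ accepts all of $X$, and it clearly rejects all of $Y_0$. An $i$-rich program has $B\ell$ rounds whose $i$-residues have distinct least elements. The characteristic vectors of these residues are linearly independent over $\mathbb F_2$. For uniformly random $f$, all $B\ell$ sums vanish with probability $2^{-B\ell}\le2^{-2^m/4}$. □

**Lemma 4.** *Each of the languages $X_i$, $Y_i$ and $Y_i\setminus\mathcal L(\mathcal A_f)$ has a DFA with $O(16^\ell m2^m)$ states.*

*Proof.* For $i=0$, $O(2^d+m)$ states suffice. Let $i\ge1$.

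Between commands, the DFA for $Y_i$ stores $(\beta,V)$ and the $i$-residue of the unfinished round, or else the fact that the monitor has finished. The DFA for $X_i$ stores the block and $i$-residue of the unfinished round, or else the fact that this round has had no $\mathsf{tog}_i$. Both also record whether they are at a round boundary. This gives $O(B\cdot16^\ell)$ control states.

From a control state that specifies a block, the address following $\mathsf{tog}_i$ is read by the prefix tree of that block. This tree has $O(\ell m)$ nodes, and leaving it leads to a rejecting sink. The constantly many other control states use the full tree, with $O(2^m)$ nodes. All other commands are skipped by counters with $O(m)$ states per control state. The total is $O(B\ell\cdot16^\ell m+2^m)=O(16^\ell m2^m)$.

The DFA for $Y_i$ decodes every address that follows $\mathsf{tog}_i$. It can thus also track parity $i$ and alarm $i$, at a cost of a factor 4. This gives a DFA for $Y_i\setminus\mathcal L(\mathcal A_f)$. □

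### Hiding the Union

A 3DFA for $(X,Y)$ would have to follow all these languages at once. We avoid this by prefixing a header that selects one of them.

A *header* is a string $H=x_1y_1\cdots x_{25}y_{25}$ with $x_j,y_j\in\{0,1\}^h$. Its *value* is the number of $j$ with $x_j\ne y_j$. Number the languages $X_0,\dots,X_{12},Y_0,\dots,Y_{12}$ from 0 to 25. Let $L_1$ consist of the strings $H\,!\,w$ such that the value of $H$ selects some $X_i$ containing $w$. Define $L_2$ in the same way from the $Y_i$, and put $P=(L_1,L_2)$.

Add to each $\mathcal A_f$ an initial state that waits for the letter $!$. The family then has error $2^{-2^m/4}$ on $P$.

**Lemma 5.** *We have $\mathrm{sep}(P)\ge2^h$. The pair $P$ and all pairs $P_f$ have size $O(2^h+16^\ell m2^m)$.*

*Proof.* Suppose a separator of $P$ has fewer than $2^h$ states. From any state, two distinct strings $x,x'\in\{0,1\}^h$ lead to the same state, and hence so do $xx$ and $x'x$. Applying this 25 times gives headers of every value that all reach one state. Its successor under $!$, taken as initial state, yields a separator of $(X,Y)$. This contradicts Lemma 2.

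A 3DFA computes the value of the header with $O(2^h)$ states and then runs the selected DFA of Lemma 4. For $P_f$, it uses the DFAs for $Y_i\setminus\mathcal L(\mathcal A_f)$ from that lemma in place of those for $Y_i$. □

Finally, encode each letter by five bits, and label all strings that are not encodings don't care. This multiplies the sizes of our automata by at most 32 and preserves the error. A separator of the encoded pair gives a separator of $P$ with the same states. So all the bounds above hold over $\{0,1\}$.

### 4.1 Complexity Analysis

**Theorem 1.** *There are constants $c_0,c_1>0$ such that the following holds for all large $n$ and all integers $k$ with*

$$c_1\frac{\log n}{\log\log n}\le k\le\frac n{\log^3n}.$$

*Let a randomized learner pose at most $k^{c_0k}$ queries, none of them completeness queries. Then there is a binary pair of size at most $n$, with a separator of at most $k$ states, on which the learner outputs a separator of at most $c_0n$ states with probability at most $k^{-c_0k}$.*

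*Proof.* For a constant $\kappa\ge1$ fixed below, put $c_0=1/(2^{13}\kappa)$, $c_1=16\kappa$, and

$$d=\lfloor\log(k/\kappa)\rfloor,\qquad m=d+\lfloor\log d\rfloor,\qquad\ell=\Big\lfloor\tfrac1{12}\log(n/k)\Big\rfloor .$$

For large $n$ we have $\ell\ge1$, $d\ge\frac12\log k$ and $\log k\ge\frac12\log\log n$. Hence

$$2^m\ge\frac{d\,2^d}2\ge\frac{k\log k}{8\kappa}\ge\log n\ge2\ell,$$

so the construction applies. Moreover $c_0n<2^h\le n/\kappa$.

Since $2^m/m\le2^d$, Lemma 3 gives $|\mathcal A_f|=O(k/\kappa)$. Next, $m2^m\le2d^22^d$ and

$$d^2\le\log^2n\le(n/k)^{2/3}\le2^{8\ell+8}.$$

Thus $16^\ell m2^m=O(2^h)$. By Lemma 5, the pairs $P$ and $P_f$ have size $O(n/\kappa)$. The implied constants do not depend on $\kappa$. We can therefore fix $\kappa$ so that $|\mathcal A_f|\le k$ and $|P|,|P_f|\le n$.

The error of the family is at most $k^{-k/(32\kappa)}\le k^{-3c_0k}$. Apply part 2 of Lemma 1 with $K=2^h$. On some $P_f$, the success probability is at most $(k^{c_0k}+1)k^{-3c_0k}\le k^{-c_0k}$. □

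In particular, the bound of Laumen *et al.* [13] is optimal up to the constant in the exponent. The theorem also determines the cost of approximation.

**Corollary 1.** *Let $\log^3n\le\rho\le\frac{c_0}{2c_1}\cdot\frac{n\log\log n}{\log n}$. Without completeness queries, the optimal number of queries for ratio $\rho$ is $(n/\rho)^{\Theta(n/\rho)}$. Every smaller ratio needs $2^{\Omega(n/\log^2n)}$ queries.*

*Proof.* For the lower bound, apply Theorem 1 with $k=\lfloor c_0n/\rho\rfloor$, noting that $\rho k\le c_0n$. The last claim follows from the case $\rho=\log^3n$.

For the upper bound, run learner 2 of Proposition 1 with $k=\lceil n/\rho\rceil$. If it finds nothing, then $\mathrm{sep}(P)>n/\rho$, and learner 1 achieves ratio $\rho$. The total is $k^{O(k)}+O(n^2)$, which is $k^{O(k)}$ in this range. □

The same learner achieves any fixed positive multiple of $n\log\log n/\log n$ as its ratio with polynomially many queries. By Corollary 1, no polynomial learner without completeness queries has ratio $o(n\log\log n/\log n)$.

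The construction also gives a statement about samples alone, in the spirit of the certificates of Hellerstein *et al.* [10].

**Corollary 2.** *For $n$ and $k$ as in Theorem 1, there is a pair $P$ with $c_0n<\mathrm{sep}(P)\le|P|\le n$ such that, for every set of at most $k^{c_0k}$ strings, some DFA with at most $k$ states errs on none of them.*

*Proof.* Take the pair $P$ above and apply a union bound to a random $\mathcal A_f$. □

This is tight up to the constant in the exponent, because one string per DFA suffices to exclude all DFAs with $k$ states.

## 5 Learning With Few Completeness Queries

We now allow $t$ completeness queries. For comparison, $L^{Sep}$ poses up to $2n$.

### Minimal Separators

Let

$$G=\{0000,0010,0101,0110,1010\},\qquad D=\{1000,1001\},\qquad U=G\cup D.$$

Fix $r\ge1$ and put $N=(t+1)r$. For $1\le i\le t+1$ and $y\in D^r$, let $T_i(y)=G^{(i-1)r}\,y\,G^{N-ir}$. These sets are pairwise disjoint. For a tuple $\mathbf w=(w_1,\dots,w_{t+1})$ of strings in $D^r$, define

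$$P_{\mathbf w}=\Big(G^N,\ \ (\Sigma^*\setminus U^N)\cup\bigcup_i\ \bigcup_{y\ne w_i}T_i(y)\Big).$$

**Lemma 6.** *We have $|P_{\mathbf w}|=O(N)$ and $\mathrm{sep}(P_{\mathbf w})=7N+2$. No DFA is a minimal separator of $P_{\mathbf w}$ for two different tuples $\mathbf w$.*

*Proof.* The proof is given in the Appendix. □

**Theorem 2.** *There is a constant $c>0$ such that, for $0\le t\le n$, the number $q$ of queries needed to learn a minimal separator with at most $t$ completeness queries satisfies*

$$2^{\lfloor cn/(t+1)\rfloor}-1\ \le\ q\ \le\ O\big(n^3\,4^{n/(t+1)}\big).$$

*Proof.* **(Lower bound)** Let $r=\lfloor cn/(t+1)\rfloor$, with $c$ so small that $|P_{\mathbf w}|\le n$. We may assume $r\ge1$. The adversary keeps sets $Q_i\subseteq D^r$, initially equal to $D^r$. All its answers will be correct for every *remaining* tuple $\mathbf w\in\prod_iQ_i$.

On a membership query, let $z$ be the queried string. On a containment query, let $z$ be the least string that is a counterexample for some remaining tuple. If there is none, the adversary answers positively.

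The label of $z$ is the same for all remaining tuples unless $z\in T_i(y)$ with $y\in Q_i$ and $|Q_i|>1$. In that case the adversary sets $Q_i=\{y\}$ if the query is a completeness query about $L_2$, and removes $y$ from $Q_i$ otherwise. All remaining tuples now yield the same answer, which it returns.

Some $Q_i$ is changed only by removals, since there are $t+1$ sets. After fewer than $2^r-1$ queries, this set still has at least two elements. By Lemma 6, the output is wrong for some remaining tuple.

**(Upper bound)** Put $u=\lfloor t/2\rfloor$ and $\Delta=\lceil n/(u+1)\rceil\le2n/(t+1)+1$. Run the generator of Fact 1. For each candidate, query and store the labels of its *test set* $S\Sigma^{\le\Delta+1}E$. If the candidate mislabels a stored string, return that string to the generator. Otherwise say that the candidate *survives*.

Check each of the first $u$ survivors for equivalence with $P$, using two soundness and two completeness queries. If a check fails, query and store the label of the counterexample and return it to the generator. Accept survivor $u+1$ without a check. Once a survivor passes its check or is accepted, output a minimal separator of the pair it describes.

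We show that survivor $u+1$ is correct. A survivor agrees with $P$ on $SE$, so its set $E$ distinguishes its states. The next survivor agrees with it on its test set and differs from it on its counterexample. By Fact 2, the next survivor has at least $\Delta+1$ more states. If survivor $u+1$ were wrong, the same argument would apply to it and the minimal 3DFA of $P$. This would give $|P|\ge1+(u+1)(\Delta+1)>n$, a contradiction.

There are at most $n$ candidates, each with at most $n^22^{\Delta+2}$ test strings. The teacher's counterexamples have length at most $n^2$. Each new test set increases the maximal stored length by $O(n)$, so $\mu=O(n^2)$ in Fact 1. The bound follows. □

### Approximate Separators

By Theorem 2, for every fixed $\gamma>0$, a polynomial learner finds a minimal separator with $\gamma n/\log n$ completeness queries. With asymptotically fewer, it can guarantee almost nothing.

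**Theorem 3.** *For all $0<\varepsilon<1$ and $p\ge1$ there is $\gamma>0$ such that the following holds for large $n$. No learner that poses at most $n^p$ queries, of which at most $\gamma n/\log n$ are completeness queries, has ratio $n^{1-\varepsilon}$.*

The proof uses a repeated promise problem, similar to one that Geffert and Yakaryılmaz [7] use to separate probabilistic from deterministic automata.

*Proof.* Put

$$a=\lceil\log n\rceil,\quad\ell=\lfloor(1-\tfrac\varepsilon2)\log n\rfloor,\quad b=\lfloor\tfrac\varepsilon4\log n\rfloor,\quad g=\lceil8(p+1)/\varepsilon\rceil,\quad\gamma=\tfrac1{4g+4}.$$

With $x,y$ ranging over $\Sigma^\ell$, let $P$ consist of

$$L_1=\Sigma^a\{xy\mid x=y\}^g,\qquad L_2=\Sigma^a\{xy\mid x\ne y\}^g.$$

Then $|P|=O(2^\ell)$. All strings of $L_1\cup L_2$ have length $\Lambda=a+2g\ell$, and $\Lambda+1\le(2g+2)\log n$.

Consider a DFA with fewer than $2^\ell$ states. As in Lemma 5, every prefix in $\Sigma^a$ has an extension in $L_1$ and an extension in $L_2$ that reach the same state. So the DFA errs on at least $n$ strings.

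Let $f=(F_1,\dots,F_g)$ be a tuple of $b\times\ell$ matrices over $\mathbb F_2$. On the $j$-th factor $xy$, the DFA $\mathcal A_f$ accumulates $F_j(x+y)$ in a $b$-bit register. It accepts if all $g$ results are zero. It has $O(\Lambda2^b)=O(n^{\varepsilon/4}\log n)$ states, and the family has error $2^{-gb}\le n^{-p-1}$.

By Lemma 1, the learner finds no separator with fewer than $2^\ell$ states for some $P_f-J$ with $|J|\le\gamma n/\log n$. The product construction gives $|P_f|\le|P|\,|\mathcal A_f|\le n/2$ for large $n$. To remove $J$, follow its prefix tree and fall back to the old 3DFA on leaving the tree. This adds at most $|J|(\Lambda+1)\le n/2$ states.

So $P_f-J$ has size at most $n$. The learner misses the ratio on it, because $n^{1-\varepsilon}|\mathcal A_f|=O(n^{1-3\varepsilon/4}\log n)$ is less than $2^\ell$ for large $n$. □

## 6 Automated Compositional Verification

Components and safety properties have prefix-closed languages. The lower bound survives this restriction.

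**Corollary 3.** *Let $n$ and $k$ be as in Theorem 1. Consider verification tasks in which $M_1$, $M_2$ and $\Phi$ have prefix-closed languages and at most $n+2$ states, and an assumption with $k+2$ states exists. A learner without completeness queries needs more than $k^{c_0k}$ queries in the worst case to find an assumption with at most $c_0n$ states.*

*Proof.* Given a binary pair $(L_1,L_2)$ of size at most $n$, add a letter $\$$ and set

$$\mathcal L(M_1)=\Sigma^*\cup\Sigma^*\$,\qquad\mathcal L(M_2)=\Sigma^*\cup L_1\$,\qquad\mathcal L(\Phi)=\Sigma^*\cup(\Sigma^*\setminus L_2)\$.$$

These languages are prefix-closed and have DFAs with at most $n+2$ states. The valid assumptions are the separators of $(\Sigma^*\cup L_1\$,\ L_2\$)$.

A separator of $(L_1,L_2)$ becomes an assumption on adding two states. Conversely, an assumption gives a separator of the same size, whose accepting states are those with an accepting $\$$-successor.

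Only strings in $\Sigma^*\$$ have labels that depend on the pair. So each query can be answered by at most one query of the same type about $(L_1,L_2)$, with $R$ replaced by $\{w\in\Sigma^*\mid w\$\in R\}$. Theorem 1 now applies. □

The adapted $L^{Sep}$ algorithm of [5] poses polynomially many queries and no completeness queries. Taking $k=\lceil\log n\rceil$, we obtain tasks on which it returns an assumption with $\Omega(n)$ states although $O(\log n)$ states suffice. Replacing its minimization heuristic by an exact procedure would not repair this.

## 7 Conclusion

The completeness check is what allows $L^{Sep}$ to combine a polynomial number of queries with a guarantee on size. Without it, the two learners of Proposition 1 are together optimal, up to the constant in the exponent, for nearly all approximation ratios. A polynomial learner needs on the order of $n/\log n$ completeness queries, whether it aims at minimality or only at the ratio $n^{1-\varepsilon}$. These are worst-case bounds for learners that see the languages only through queries, so they do not conflict with the good benchmark results in [5, 13].

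A gap remains for small ratios. Without completeness queries, a constant ratio greater than 1 costs between $2^{\Omega(n/\log^2n)}$ and $2^{O(n)}$ queries. It would also be useful to identify classes of components for which the check can safely be omitted.

## A Appendix

### A.1 Proof of Lemma 6

**(Size)** A 3DFA for $P_{\mathbf w}$ reads its input in groups of four bits, with $r$ groups forming a segment. It stores its position, the unfinished group, and which of the following holds for the completed groups:

1. All are in $G$.
2. Those of the current segment $i$ are in $D$ and agree with $w_i$, and all earlier ones are in $G$.
3. The same as case 2, except that some group disagrees with $w_i$.
4. One completed segment $i$ lies in $D^r\setminus\{w_i\}$, and all other groups are in $G$.
5. All are in $U$, and no earlier case applies.

A group outside $U$ or an input longer than $4N$ leads to a rejecting sink. This takes $O(N)$ states.

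**(A separator)** Write $w_1\cdots w_{t+1}=\sigma_1\cdots\sigma_N$ with $\sigma_j\in D$. The language $(G\cup\{\sigma_1\})\cdots(G\cup\{\sigma_N\})$ lies between $G^N$ and $U^N$, and it meets $T_i(y)$ only if $y=w_i$. Hence it separates $P_{\mathbf w}$. Each of

$$G\cup\{1000\}=\{00,10\}\{00,10\}\cup\{01\}\{01,10\},$$
$$G\cup\{1001\}=\{00\}\{00,10\}\cup\{01,10\}\{01,10\}$$

has $1,2,2,2$ nonempty left quotients by strings of lengths $0,1,2,3$, respectively. With a final state and a sink, we obtain a separator with $7N+2$ states.

**(Minimality)** Take any separator, and write $z\sim z'$ if $z$ and $z'$ reach the same state. It accepts only strings of $U^N$. Consider the $7N+2$ *anchors*

$$11,\qquad0^{4N},\qquad0^{4j}x\quad\big(0\le j<N,\ x\in\{\lambda,0,1,00,01,000,010\}\big).$$

The anchor $11$ has no extension in $U^N$, while every other anchor is a prefix of a string in $G^N$. If $z$ is such a prefix and $z\sim z'$, then the same completion takes $z'$ into $U^N$. So $|z'|=|z|$ and $z'\ne11$.

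It remains to compare anchors of equal length. The suffix $101$ distinguishes $x=0$ from $x=1$, the suffix $00$ distinguishes $00$ from $01$, and the suffix $0$ distinguishes $000$ from $010$. In each case we pad with zeros and use $0101,0000\in G$ and $1101,0100\notin U$. The anchors therefore reach distinct states, and $\mathrm{sep}(P_{\mathbf w})=7N+2$.

**(A minimal separator determines $\mathbf w$)** In a minimal separator the anchors reach all states. So every prefix of a string in $G^N$ is equivalent to an anchor of the same length other than $11$. Applying this to $0^{4j}10$ leaves two cases.

- If $0^{4j}10\sim0^{4j}00$, then $0^{4j}1000\sim0^{4j+4}$.
- If $0^{4j}10\sim0^{4j}01$, then $0^{4j}1001\sim0^{4j}0101\sim0^{4j+4}$.

For every $0\le j<N$ there is thus $\tau_j\in D$ with $0^{4j}\tau_j\sim0^{4j+4}$. Chaining these relations across segment $i$ shows that the separator accepts $0^{4(i-1)r}\,y\,0^{4(N-ir)}$ for some $y\in D^r$. This string lies in $T_i(y)$, so it must be rejected whenever $y\ne w_i$. Hence $w_i$ is the unique $y$ for which it is accepted, and the separator determines $\mathbf w$. □
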